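# HOW MANY LEVELS CAN AN ERROR-CORRECTING HOPFIELD NETWORK USE?

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We count the memories that a Hopfield network of $N$ neurons with at most $q$ levels can hold when it must correct any $r$ wrong neurons. The designer is free to choose the memories.

Suppose first that correction must take one pass, and that $\rho=N/r^2\ge 3$. The optimal number of bits per neuron is then $\log_2\min\{q,\sqrt{\rho/\ln\rho}\}$, to within ten bits. Thus correcting even one error limits the useful number of levels to order $\sqrt{N/\ln N}$. The upper bound holds for all weights, levels and thresholds. The matching network is symmetric and has one uniform quantizer.

The limit disappears if recall may take any number of passes and each neuron may have its own quantizer. For every $\varepsilon>0$ and all large $N$ and $q$, we construct a symmetric zero diagonal network with $q^{(1-\varepsilon)N}$ memories. Each corrects $\delta N$ arbitrary errors under every fair updating order, where $\delta>0$ depends only on $\varepsilon$.

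## I. INTRODUCTION

A neuron with $q$ output levels can represent $\log_2 q$ bits. An associative memory profits from these bits only if it can restore them after an error.

Fleisher [1] extended Hopfield's model [2] to multi-level neurons and proved convergence for the resulting quantized neural network (Q.N.N.). He bounded the number of distinguishable networks and suggested that the extra levels multiply this capacity by a logarithmic factor. For a fixed quantizer, his learning rule makes order $N/\log N$ random patterns stable. Neither capacity result addresses error correction. We ask how much of the factor $\log_2 q$ survives when we count memories that correct errors, allowing any choice of weights and patterns.

For binary neurons, one-step correction of random patterns was analyzed in [3]. Chaudhuri and Fiete [4] obtained $2^{\alpha N}$ designed memories, for a constant $\alpha>0$, that correct a linear number of errors. The closest multi-level work is that of Salavati, Kumar and Shokrollahi [5]. They store exponentially many integer patterns from a subspace and decode on an expander by feeding back the signs of violated constraints. Their neurons adjust their own previous values in scheduled rounds, so their decoder is not an asynchronous symmetric zero diagonal network. We borrow both the subspace idea and the sign feedback.

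We know of no earlier bound on the number of one-pass memories that is independent of the quantizers. Nor do we know of a Q.N.N. with rate near one whose linear correction radius is independent of $q$.

Section II gives the definitions. Section III proves the upper bound for one-pass recall, and Section IV matches it. Section V constructs the network with unrestricted recall time. Section VI is a discussion, and three standard lemmas are proved in the Appendix.

## II. THE Q.N.N. AND ITS MEMORIES

Neuron $i$ has levels $Y_{i,0}<\dots<Y_{i,n_i}$ and thresholds $t_{i,1}<\dots<t_{i,n_i}$, where $1\le n_i\le q-1$. Put $t_{i,0}=-\infty$ and $t_{i,n_i+1}=+\infty$. A state $X$ assigns to each neuron one of its levels. An update of neuron $i$ is

$$X_i^+=f_i\Big(\sum_j W_{ij}X_j\Big),\qquad f_i(u)=Y_{i,l}\quad\text{for}\quad t_{i,l}<u\le t_{i,l+1}. \tag{1}$$

This is the rule of [1], with the quantizer allowed to depend on the neuron. A state is *stable* if no update changes it. An infinite sequence of updates is *fair* if it contains every neuron infinitely often. Distance means Hamming distance, so a wrong neuron may be at any of its levels. Throughout, $r$ is a positive integer.

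**Definition 1**

A stable state $X$ is an *$r$-memory* if every fair sequence of updates, started within distance $r$ of $X$, reaches $X$. It is a *direct $r$-memory* if

$$f_i\big((WZ)_i\big)=X_i\quad\text{for all } i \text{ and all states } Z \text{ within distance } r \text{ of } X. \tag{2}$$

Condition (2) says that one parallel step restores $X$. Equivalently, one pass through the neurons restores $X$ whatever the order, since any neuron may come first.

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. A *cell* of $\mathbb R^s$ is a cube $k+[0,1)^s$ with $k\in\mathbb Z^s$.

## III. AN UPPER BOUND FOR ONE-PASS RECALL

**Theorem 1**

Let $\rho=N/r^2\ge3$. A Q.N.N. of $N$ neurons, with any number of levels and any real matrix $W$, has at most

$$\Big(540\sqrt{\rho/\ln\rho}\Big)^N \tag{3}$$

direct $r$-memories.

The idea is that a bounded increasing function is steep at few places. Neurons working where their quantizer is steep therefore have few possible values. Neurons working where it is flat form a subnetwork that contracts in most directions, so they are largely determined by the others. We choose the boundary between steep and flat separately for each memory.

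We need a volume estimate and a discrete form of the Hardy–Littlewood maximal inequality.

**Lemma 1**

(i) Let $B$ be an $s\times s$ matrix of rank at most $d$ with $\|B\|_F\le R\sqrt s$, where $R\ge1$. Then $B[0,1]^s$ meets at most $10^sR^d$ cells.

(ii) A ball of radius $6\sqrt s$ in $\mathbb R^s$ contains at most $27^s$ integer points.

**Lemma 2**

Let $f:\mathbb Z\to[0,1]$ be nondecreasing, and define its slope at $u\in\mathbb Z$ by

$$\lambda(u)=\sup_{u'\in\mathbb Z,\ u'\ne u}\frac{|f(u')-f(u)|}{|u'-u|}. \tag{4}$$

For every $Q>0$, at most $4Q$ integers satisfy $\lambda(u)>1/Q$.

**Proof of Theorem 1**

*Step 1: integer inputs.* Rescale and shift the levels of each neuron so that the lowest is $0$ and the highest is $1$. The change is absorbed by the weights and thresholds.

Let $J_i$ index $r$ entries of largest absolute value in row $i$. If the row is nonzero, scale it together with its thresholds so that $\sum_{j\in J_i}|W_{ij}|=1$. Form $A$ from $W$ by replacing the entries indexed by $J_i$ with zero, in each row $i$. Then $|A_{ij}|\le1/r$.

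Let $X$ be a direct $r$-memory, and let row $i$ be nonzero. As the neurons of $J_i$ run over all their levels, the smallest and largest inputs to neuron $i$ differ by exactly $1$. By (2) and monotonicity, $f_i$ equals $X_i$ on the closed interval between these inputs. This interval contains an integer $u_i$. It also contains $(AX)_i$, which is the input when the neurons of $J_i$ are set to $0$. For a zero row take $u_i=0$.

We have attached to $X$ a vector $u\in\mathbb Z^N$ with

$$X_i=f_i(u_i),\qquad |u_i-(AX)_i|\le1\qquad(i=1,\dots,N). \tag{5}$$

In particular, $u$ determines $X$.

*Step 2: the steep neurons.* Let $\lambda_i$ be the slope (4) of $f_i$, and put

$$Q_s=\frac{4\sqrt s}{r},\qquad R_s=\max\Big\{1,\frac{\sqrt s}{r}\Big\}.$$

Sort the numbers $\lambda_i(u_i)$ as $\lambda_{(1)}\le\dots\le\lambda_{(N)}$, breaking ties by index. Let $s$ be the largest index with $\lambda_{(s)}\le1/Q_s$, or $0$ if there is none. Let $S$ consist of the first $s$ neurons in this order. Then

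$$\lambda_i(u_i)\le 1/Q_s\quad(i\in S),\qquad \lambda_i(u_i)>1/Q_{s+1}\quad(i\notin S). \tag{6}$$

Fix $S$. By Lemma 2, the number of possibilities for $(u_i)_{i\notin S}$ is at most

$$(4Q_{s+1})^{N-s}\le(23R_s)^{N-s}. \tag{7}$$

*Step 3: the flat neurons.* Suppose $s\ge1$, and fix $(u_i)_{i\notin S}$ as well. This fixes $X$ outside $S$. The submatrix $B$ of $A$ on $S\times S$ satisfies $\|B\|_F\le s/r\le R_s\sqrt s$.

Use the singular value decomposition to write $B=B_1+B_2$, where $B_1$ carries the singular values greater than $Q_s/2$. Then $B_2$ has operator norm at most $Q_s/2$, and

$$\operatorname{rank}B_1\le\frac{s^2/r^2}{(Q_s/2)^2}=\frac s4 .$$

By Lemma 1(i), the vector $B_1X_S$ lies in one of at most $10^sR_s^{s/4}$ cells.

Take two of the memories under consideration, $X$ and $X'$, that give the same cell. Let $u,u'$ be their integer vectors and put $v=X_S-X'_S$. Then $\|B_1v\|\le\sqrt s$, and (6) gives $\|v\|\le\|u-u'\|/Q_s$. By (5),

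$$\|u-u'\|\le2\sqrt s+\|B_1v\|+\|B_2v\|\le3\sqrt s+\tfrac12\|u-u'\| .$$

Hence $\|u-u'\|\le6\sqrt s$. By Lemma 1(ii), each cell accounts for at most $27^s$ memories. With (7), the number of memories having a given set $S$ is at most

$$(23R_s)^{N-s}\,270^s\,R_s^{s/4}\le270^N R_s^{\,N-3s/4}. \tag{8}$$

For $s=0$ this follows from (7) alone.

*Step 4: the worst value of $s$.* Put $\alpha=s/N$. If $R_s>1$, then $R_s^2=\alpha\rho$. We use $\alpha^{-\alpha}\le e^{1/e}$ and $\alpha e^{-\kappa\alpha}\le1/(e\kappa)$ for $\kappa>0$ to get

$$(R_s^2)^{1-3\alpha/4}=\rho\cdot\alpha^{-3\alpha/4}\cdot\alpha\rho^{-3\alpha/4}\le\rho\cdot e^{3/(4e)}\cdot\frac{4}{3e\ln\rho}<\frac{\rho}{\ln\rho}.$$

If $R_s=1$, the final bound holds because $\rho/\ln\rho>1$. So (8) is at most $(270\sqrt{\rho/\ln\rho})^N$. Summing over the $2^N$ sets $S$ gives (3). ∎

## IV. A MATCHING NETWORK

The bound (3), including its logarithm, is attained up to the constant by a network of exactly the kind defined in [1].

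**Theorem 2**

Let $\rho=N/r^2\ge3$, $q\ge2$ and $\mu=\min\{q,\sqrt{\rho/\ln\rho}\}$. There is a Q.N.N. of $N$ neurons with a symmetric zero diagonal matrix that has at least $(\mu/600)^N$ direct $r$-memories. All its neurons use the same quantizer, which has at most $q$ evenly spaced levels.

**Proof**

If $\mu\le600$, one memory suffices and we take $W=0$. Assume $\mu>600$.

By Bertrand's postulate there is a prime $p$ with

$$N/\ln\rho<p\le2N/\ln\rho .$$

Since $N/\ln\rho\ge N/\ln N\ge\max\{e,\sqrt N\}$, the prime is odd and $p^2\ge N$. Consider the $p^2$ quadratic phase vectors (see [6])

$$v_{ab}=p^{-1/2}\big(e^{2\pi i(az^2+bz)/p}\big)_{z=0}^{p-1}\in\mathbb C^p,\qquad 0\le a,b<p .$$

They have unit length. The inner product of two different ones is either zero or $1/p$ times a quadratic Gauss sum, so its modulus is at most $p^{-1/2}$.

Regard $N$ of them as vectors in $\mathbb R^{2p}$, and let $G$ be their Gram matrix. It has rank at most $2p$, unit diagonal, and off-diagonal entries of modulus at most $p^{-1/2}$. Define

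$$W=I-G,\qquad H=\lfloor\mu/8\rfloor . \tag{9}$$

The levels are $-H,\dots,H$, and the thresholds are the half-integers between them. Note that $2H+1\le q$ and $H\le\sqrt p/(8r)$.

Let $X$ be a state with $|(GX)_i|<1/4$ for all $i$. For $Z$ within distance $r$ of $X$,

$$|(WZ)_i-X_i|\le|(GX)_i|+|(W(Z-X))_i|<\frac14+\frac{2Hr}{\sqrt p}\le\frac12 .$$

So every such $X$ is a direct $r$-memory.

To count these states, observe that

$$\|4HG\|_F^2\le16H^2N\Big(1+\frac Np\Big)\le N\,\frac{\rho\,(1+\ln\rho)}{4\ln\rho}\le N\rho .$$

By Lemma 1(i), the vectors $4Gz$ with $z\in\{0,\dots,H\}^N$ lie in at most $10^N\rho^{\,p}\le(10e^2)^N$ cells. Some cell therefore receives at least

$$\Big(\frac{H+1}{10e^2}\Big)^N\ge\Big(\frac{\mu}{600}\Big)^N$$

of the vectors $z$. Fix one of them, $z^0$. The differences $X=z-z^0$ are distinct states with $|(GX)_i|<1/4$ for all $i$. ∎

**Corollary**

Let $M(N,r,q)$ be the largest number of direct $r$-memories in a Q.N.N. of $N$ neurons with at most $q$ levels. For $N\ge3r^2$,

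$$\left|\ \frac{\log_2M(N,r,q)}{N}-\log_2\min\Big\{q,\sqrt{\frac{N}{r^2\ln(N/r^2)}}\Big\}\right|<10. \tag{10}$$

This holds whether or not $W$ is required to be symmetric with zero diagonal. It follows from Theorems 1 and 2 and the trivial bound $M\le q^N$.

## V. RECALL IN MANY PASSES

We now show that the limit of Theorem 1 does not apply to general $r$-memories.

**Theorem 3**

For every $\varepsilon\in(0,1)$ there are $\delta>0$, $N_0$ and $q_0$ with the following property. For all $N\ge N_0$ and $q\ge q_0$, some Q.N.N. of $N$ neurons has at least $q^{(1-\varepsilon)N}$ states that are $\lfloor\delta N\rfloor$-memories. Its matrix is symmetric with zero diagonal. Its quantizers depend on the neuron and have at most $q$ levels.

The difficulty is that $\delta$ must not depend on $q$. A linear coupling that is strong enough to correct an error of one level transmits a much larger disturbance when the error is of order $q$. We therefore group the data neurons into blocks and lock each block by a dominant energy term. A gate neuron releases a block when many checks accuse it.

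We use an expander, as in [7]. For a set $U$ of vertices, $\Gamma(U)$ denotes the set of its neighbors.

**Lemma 3**

For every integer $g\ge1$ there is $\gamma>0$ such that, for all large $m$, there is a bipartite graph between $m$ *blocks* and $L\le m/g$ *checks* with these properties:

- Every block has $16$ neighbors.
- Every check has between $1$ and $\Delta=32g$ neighbors.
- $|\Gamma(U)|>14|U|$ for every nonempty set $U$ of at most $\gamma m$ blocks.

Two further ideas are borrowed. Weights of very different sizes make symmetric connections act in one direction, as in [8]. The enlargement of the error set in Step 4 follows the expander decoder of [9].

**Proof of Theorem 3**

*Step 1: the neurons.* Choose $g$ with $(g-3)/(g+3)>1-\varepsilon$, and put

$$q_0=(64g)^g,\qquad m=\Big\lfloor\frac N{g+3}\Big\rfloor,\qquad n=\Big\lfloor\frac{q-1}{2\Delta}\Big\rfloor,\qquad\delta=\frac{\gamma}{4(g+3)} .$$

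Take the graph of Lemma 3. Below, $a$ is a block, $c$ is a check, $a\sim c$ means that they are adjacent, and $k=1,\dots,g$. The network has

- data neurons $x_{ak}\in\{0,\dots,n\}$;
- gate neurons $h_a\in\{0,1\}$;
- slack neurons $y_{ck}\in\{-\Delta n,\dots,\Delta n\}$;
- alarm neurons $p_c^+,p_c^-\in\{0,1\}$.

Each has at most $q$ levels. Their number is $m(g+1)+L(g+2)\le m(g+3)\le N$. Any remaining neurons are binary and unconnected. They return to a fixed value when updated, and we ignore them.

*Step 2: the memories.* Classify the data arrays $x$ by the sums $\sum_kx_{ak}$ and $\sum_{a\sim c}x_{ak}$. There are $m+Lg\le2m$ sums, and each takes at most $q$ values. Some class $\mathcal C$ therefore has size

$$|\mathcal C|\ge\frac{(n+1)^{mg}}{q^{2m}}\ge\Big(\frac q{64g}\Big)^{mg}q^{-2m}\ge q^{m(g-3)}\ge q^{(1-\varepsilon)N}. \tag{11}$$

The last inequality holds for $N\ge N_0$, with $N_0$ independent of $q$.

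Let $\sigma_a$ and $\tau_{ck}$ be the values of the sums on $\mathcal C$. For $x^*\in\mathcal C$, let $X^*$ be the state with data $x^*$ and with all gates, slacks and alarms equal to $0$. These states will be the memories.

*Step 3: the weights.* Define the following affine functions of the data:

$$d_a=\sum_kx_{ak}-\sigma_a,\qquad s_{ck}=\sum_{a\sim c}x_{ak}-\tau_{ck},\qquad z_c=\sum_kq^ks_{ck}.$$

Since $|s_{ck}|\le\Delta n<q$, the integer $z_c$ vanishes exactly when $s_{ck}=0$ for all $k$. Put

$$\begin{aligned}
E_1&=\sum_a d_a(d_a-h_a),\\
E_2&=\sum_{c,k}\big[(s_{ck}-y_{ck})^2+2|y_{ck}|\big],\\
E_3&=\sum_c\big[p_c^+(1-2z_c)+p_c^-(1+2z_c)\big],\\
E_4&=\sum_a h_a\Big[7-\sum_{c\sim a}(p_c^++p_c^-)\Big].
\end{aligned} \tag{12}$$

These functions take integer values. Choose an integer $\Lambda$ greater than $\max E_l-\min E_l$ for each $l$, and let

$$E=\Lambda^3E_1+\Lambda^2E_2+\Lambda E_3+E_4 .$$

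Comparing two states by $E$ is then the same as comparing $(E_1,E_2,E_3,E_4)$ lexicographically. Expanding gives

$$E(X)=-\frac12\sum_{i\ne j}W_{ij}X_iX_j+\sum_iG_i(X_i)+\text{const}, \tag{13}$$

which defines a symmetric zero diagonal matrix $W$.

Place the threshold of neuron $i$ between its levels $l-1$ and $l$ at $G_i(l)-G_i(l-1)$. The thresholds increase strictly, because $G_i$ is strictly convex for data and slack neurons and the other neurons have only one threshold.

With this choice, rule (1) moves a neuron to the lowest level that minimizes $E$, the other neurons being fixed. Every change either lowers $E$, or preserves $E$ and lowers $\sum_iX_i$. Hence every fair sequence reaches a stable state, and in a stable state no change of a single neuron lowers $E$.

*Step 4: the errors stay confined.* Start within distance $\delta N\le\gamma m/2$ of $X^*$. Form a set $F_0$ of blocks by taking the block of every wrong data or gate neuron, and one block adjacent to the check of every wrong alarm. Then $|F_0|\le\gamma m/2$.

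Enlarge this set one block at a time. A block is added if at least $4$ of its checks are adjacent to the current set. Each addition brings at most $12$ new checks.

If $F_0$ is empty, nothing is added. Otherwise fewer than $|F_0|$ blocks are added, since $|F_0|$ additions would give $2|F_0|\le\gamma m$ blocks with at most $28|F_0|$ neighbors, against Lemma 3. The final set $F$ thus has $|F|\le\gamma m$, and every block outside $F$ has at most $3$ checks in $\Gamma(F)$.

We claim that at all times

$$x_{ak}=x^*_{ak}\ \text{ and }\ h_a=0\quad(a\notin F,\ \text{all }k),\qquad p_c^\pm=0\quad(c\notin\Gamma(F)). \tag{14}$$

This is true at the start. While it is true, none of the neurons named in it can change:

- For $a\notin F$ we have $d_a=h_a=0$. Any change of $x_{ak}$ raises $E_1$.
- For $c\notin\Gamma(F)$ we have $z_c=0$. Turning on either alarm preserves $E_1,E_2$ and raises $E_3$.
- For $a\notin F$ we have $d_a=0$, and at most $6$ adjacent alarms are on. Turning on $h_a$ preserves $E_1,E_2,E_3$ and raises $E_4$.

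This proves (14).

*Step 5: no error survives.* Consider the stable state that is reached. It has three properties.

(i) $s_{ck}-y_{ck}=\operatorname{sgn}s_{ck}$, where $\operatorname{sgn}0=0$. Indeed, for an integer $s$ the unique minimizer of $(s-y)^2+2|y|$ is $y=s-\operatorname{sgn}s$, and this is an available level.

(ii) If $z_c\ne0$, an alarm of $c$ is on. If $z_c=0$, both are off. This is read from $E_3$.

(iii) $d_a\in\{0,1\}$ for all $a$. If $d_a\ge2$, some $x_{ak}$ exceeds $x^*_{ak}$, and lowering it by one changes $E_1$ by $1-2d_a+h_a<0$. If $d_a\le-1$, some $x_{ak}$ is below $x^*_{ak}$, and raising it by one changes $E_1$ by $1+2d_a-h_a<0$.

Let $U$ be the set of blocks with wrong data, and suppose that it is nonempty. By (14), $U\subseteq F$, so Lemma 3 applies. The number of checks with exactly one neighbor in $U$ is at least

$$2|\Gamma(U)|-16|U|>12|U|.$$

Hence some $a\in U$ has $13$ checks that are adjacent to no other block of $U$. Put $e_k=x_{ak}-x^*_{ak}$, so that $e\ne0$ and $\sum_ke_k=d_a$. At each of these $13$ checks, $s_{ck}=e_k$ for every $k$.

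By (ii), at least $13$ alarms adjacent to $a$ are on. If $h_a$ were $0$, turning it on would change $E_1$ by $-d_a\le0$, preserve $E_2,E_3$, and lower $E_4$. Therefore $h_a=1$.

If $d_a=0$, choose $k$ with $e_k<0$. If $d_a=1$, choose $k$ with $e_k>0$. Move $x_{ak}$ one level toward $x^*_{ak}$. This keeps $d_a$ in $\{0,1\}$, and so preserves $E_1$ because $h_a=1$. By (i), the change in $E_2$ is

$$\sum_{c\sim a}\big(1-2\operatorname{sgn}e_k\,\operatorname{sgn}s_{ck}\big)\le16-2\cdot13+2\cdot3<0 . \tag{15}$$

This contradicts stability, so the data equal $x^*$.

Now (i) gives $y=0$ and (ii) gives $p^\pm=0$. Since every $d_a=0$, the term $E_4$ gives $h=0$. The stable state reached is $X^*$, and (11) supplies the count. ∎

## VI. DISCUSSION

The factor $\log_2q$ is almost fully available to a symmetric network, but one-pass recall can use it only up to about $\sqrt{\rho/\ln\rho}$ levels. We close with some remarks.

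(a) Fix a large $N$ and let $q\to\infty$. By Theorem 1 the number of direct $1$-memories stays bounded. By Theorem 3 the number of $\lfloor\delta N\rfloor$-memories can be at least $q^{(1-\varepsilon)N}$.

(b) When $W_{ii}=0$, the input of neuron $i$ does not depend on $Z_i$. Condition (2) is then equivalent to asking only that no correct neuron can turn wrong from a state within distance $r$. A zero diagonal network with more $r$-memories than (3) must therefore sometimes create new errors during recall.

(c) Distinct $r$-memories are more than $2r$ apart, so for $2r\le N$ there are at most $q^{N-2r}$ of them. Some loss $\varepsilon\ge 2\delta-o(1)$ in Theorem 3 is thus unavoidable. We have not optimized $\delta$ or $q_0$.

(d) The network of Theorem 3 uses weights of very different sizes, and we claim no useful bound on its recall time. We do not know whether a bound independent of $q$ holds for symmetric networks that recall in a fixed number $T\ge2$ of passes.

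## APPENDIX

**Proof of Lemma 1**

The unit ball of $\mathbb R^s$ has volume at most $(2\pi e/s)^{s/2}$.

(i) Every point of a cell that meets $B[0,1]^s$ has the form $Bx+w$ with $\|x\|,\|w\|\le\sqrt s$. These cells therefore lie in the image, under the matrix $[\,B\ \ I\,]$, of the ball of radius $\sqrt{2s}$ in $\mathbb R^{2s}$. The volume of this image is at most

$$(4\pi e)^{s/2}\prod_k(1+\sigma_k^2)^{1/2},$$

where the $\sigma_k$ are the nonzero singular values of $B$. We have $1+\sigma_k^2\le R^2\exp(\sigma_k^2/R^2)$ and $\sum_k\sigma_k^2\le sR^2$. So the volume is at most $(2e\sqrt\pi)^sR^d\le10^sR^d$.

(ii) The unit cubes centered at the integer points lie in a ball of radius $6.5\sqrt s$. Its volume is at most $(6.5\sqrt{2\pi e})^s\le27^s$. ∎

**Proof of Lemma 2**

Take any finite set of integers with $\lambda(u)>1/Q$. Each is an endpoint of an interval $[a,b]$, with integers $a<b$, such that $b-a<Q\,(f(b)-f(a))$.

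Choose a minimal subfamily of these intervals that covers the set. No real point lies in three of them, since among three intervals with a common point one lies in the union of the other two. The increments $f(b)-f(a)$ therefore sum to at most $2$, and the lengths sum to at most $2Q$. An interval contains $b-a+1\le2(b-a)$ integers, so the set has at most $4Q$ elements. ∎

**Proof of Lemma 3**

For large $m$, take $16$ groups of $L_0=\lfloor m/(32g)\rfloor\ge m/(64g)$ checks each. Let every block pick one check from each group, uniformly and independently.

If a set of $u$ blocks has at most $14u$ neighbors, then at least $2u$ of its $16u$ picks repeat an earlier one of these picks. Each pick does so with conditional probability at most $u/L_0$. The probability that some nonempty set of at most $\gamma m$ blocks fails to expand is thus at most

$$\sum_{1\le u\le\gamma m}\Big(\frac{em}u\Big)^u2^{16u}\Big(\frac{64gu}m\Big)^{2u}\le\sum_{u\ge1}\big(2^{16}e\,(64g)^2\gamma\big)^u .$$

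This is less than $1$ when $\gamma$ is small enough in terms of $g$.

Fix a graph in which no such set fails. Replace each check of degree $j$ by $\lceil j/\Delta\rceil$ checks of degree between $1$ and $\Delta$, dividing its edges among them. No set of blocks has fewer neighbors afterward. The number of checks is at most $16L_0+16m/\Delta\le m/g$. ∎

## LIST OF REFERENCES

[1] Fleisher M., "The Hopfield model with multi-level neurons", Neural Information Processing Systems (1987), American Institute of Physics, 1988, pp. 278-289.

[2] Hopfield J. J., "Neural networks and physical systems with emergent collective computational abilities", Proc. Nat. Acad. Sci. USA, Vol. 79 (1982), pp. 2554-2558.

[3] McEliece R. J., Posner E. C., Rodemich E. R. and Venkatesh S. S., "The capacity of the Hopfield associative memory", IEEE Trans. Inform. Theory, Vol. 33 (1987), pp. 461-482.

[4] Chaudhuri R. and Fiete I., "Associative content-addressable networks with exponentially many robust stable states", arXiv:1704.02019 (2017).

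[5] Salavati A. H., Kumar K. R. and Shokrollahi A., "A non-binary associative memory with exponential pattern retrieval capacity and iterative learning", arXiv:1302.1156 (2013).

[6] Alltop W. O., "Complex sequences with low periodic correlations", IEEE Trans. Inform. Theory, Vol. 26 (1980), pp. 350-354.

[7] Sipser M. and Spielman D. A., "Expander codes", IEEE Trans. Inform. Theory, Vol. 42 (1996), pp. 1710-1722.

[8] Orponen P., "The computational power of discrete Hopfield nets with hidden units", Neural Computation, Vol. 8 (1996), pp. 403-415.

[9] Viderman M., "Linear-time decoding of regular expander codes", ACM Trans. Computation Theory, Vol. 5 (2013).
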